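# The Sample Complexity of Conditional Mutual Information Testing from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional independence testing when the conditioning variable is not sampled i.i.d. At each step an arbitrary unknown policy chooses $B_t$ from the past, and $(A_t,C_t)$ is drawn from an unknown distribution $W_{B_t}$. The tester must accept if every $W_b$ is a product distribution, and reject if the average dependence along the trajectory is at least $\varepsilon$. Let the alphabet sizes satisfy $d_A\ge d_C\ge2$, let $\varepsilon$ be below an absolute constant, and put $m_*=\max\{(d_Ad_C)^{1/3},d_A^{1/2}\}$. When dependence is measured by mutual information, we show that the sample complexity equals the i.i.d. sample complexity plus $d_Bm_*/\varepsilon$, up to polylogarithmic factors. The same holds in $\ell_1$ distance when $\varepsilon\ge1/m_*$.

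The new lower bounds come from a failure of identifiability. Stopping rules tailored to the source can give mixtures of independent sources and mixtures of strongly dependent sources exactly the same output law, with $\widetilde\Omega(m_*)$ samples per source. With a fixed number of samples, this is already impossible at four.

**Keywords:** Conditional Independence Testing, Distribution Testing, Adaptive Sampling, Optional Stopping

## 1. Introduction

Distribution testing asks how much data is needed to decide whether an unknown distribution has a given property. A central example is conditional independence of $A$ and $C$ given $B$, which underlies causal discovery and the learning of graphical models. For i.i.d. samples over finite alphabets, its sample complexity is now known up to polylogarithmic factors.

Often, however, the conditioning variable is not i.i.d. It may be the state and action of a controlled Markov chain, the treatment chosen in a sequential experiment, or the recent history of a time series. The number of samples with $B=b$ then depends on their values. The i.i.d. analyses break down, because these samples are no longer independent once we condition on their number.

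We drop all distributional assumptions on the conditioning variable. An unknown policy chooses $B_t$ using the whole past, and then $(A_t,C_t)\sim W_{B_t}$. We require no stationarity, no mixing, and no knowledge of the policy. For $d_A\ge d_C\ge 2$ and small $\varepsilon$, we prove that conditional mutual information testing in this model has sample complexity

$$
\widetilde\Theta\Bigg(\max\Bigg\{\underbrace{\min\Big\{\tfrac{(d_Ad_B)^{3/4}d_C^{1/4}}{\varepsilon},\tfrac{(d_Ad_B)^{2/3}d_C^{1/3}}{\varepsilon^{4/3}}\Big\}}_{\text{Regime I}},\ \underbrace{\tfrac{d_B^{3/4}(d_Ad_C)^{1/2}}{\varepsilon}}_{\text{Regime II}},\ \underbrace{\tfrac{d_B(d_Ad_C)^{1/3}}{\varepsilon}}_{\text{Regime IV}},\ \underbrace{\tfrac{d_Bd_A^{1/2}}{\varepsilon}}_{\text{Regime V}}\Bigg\}\Bigg).
$$

Regimes I and II are those of the i.i.d. problem. Its Regime III is replaced by two new ones.

**Prior work:** Canonne et al. (2018) gave the first sublinear tester in $\ell_1$ distance, and Seyfried et al. (2025) treated the KL-divergence. Seyfried et al. (2026), the starting point of this paper, supplied the missing lower bounds. Write $R_{\rm I}^{\rm KL}$ and $R_{\rm II}$ for the first two terms above, and let

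$$
R_{\rm I}^{\ell_1}=\max\Big\{\tfrac{(d_Ad_Bd_C)^{1/2}}{\varepsilon^2},\tfrac{(d_Ad_B)^{2/3}d_C^{1/3}}{\varepsilon^{4/3}}\Big\},\qquad
R_{\rm III}=\min\Big\{\tfrac{d_B^{7/8}(d_Ad_C)^{1/4}}{\varepsilon},\tfrac{d_B^{6/7}(d_Ad_C)^{2/7}}{\varepsilon^{8/7}}\Big\}.
$$

**Theorem 1 (Canonne et al., 2018; Seyfried et al., 2025, 2026)** *Let $d_A\ge d_C\ge2$, let $\Delta\in\{\ell_1,\mathrm{KL}\}$, and let $\varepsilon$ be below an absolute constant. The i.i.d. sample complexity is $\mathrm{SC}^{\rm iid}_\Delta=\widetilde\Theta(\max\{R_{\rm I}^\Delta,R_{\rm II},R_{\rm III}\})$.*

For dependent data, sublinear testers are known for the identity of a Markov chain (Daskalakis et al., 2018; Wolfer and Kontorovich, 2020). Tests with asymptotic guarantees are known for the Markov assumption in decision processes (Shi et al., 2020) and for sequential testing of Markov chains (Sethi et al., 2026). Optional stopping is known to bias sample means (Shin et al., 2019), and composite null hypotheses may admit no useful test martingale (Ramdas et al., 2022). We are not aware of earlier tight bounds, in terms of alphabet sizes, for conditional independence under an arbitrary policy.

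**Our Results:** Let $m_*=\max\{(d_Ad_C)^{1/3},d_A^{1/2}\}$. We write $\mathrm{SC}^{\rm ad}_\Delta$ for the sample complexity under an unknown policy (Problem 1).

**Result 1 (Testing from adaptively collected data)** *Let $d_A\ge d_C\ge2$, $d_B\ge1$, and $0<\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$. Then*

$$\mathrm{SC}^{\rm ad}_{\rm KL}=\widetilde\Theta\Big(\mathrm{SC}^{\rm iid}_{\rm KL}+\frac{d_Bm_*}{\varepsilon}\Big).$$

*The same formula holds for $\ell_1$ if $\varepsilon\ge1/m_*$. For smaller $\varepsilon$ the $\ell_1$ lower bound still holds, and the upper bound has an additional term $d_B/\varepsilon^2$.*

For $d_A=d_C=d$ in KL-divergence, adaptivity therefore costs only polylogarithmic factors as long as $d_B\le d^{4/3}$. Beyond that point the complexity is linear in $d_B$. Table 1 gives examples.

| Parameters | i.i.d. samples | Unknown policy |
|---|---|---|
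| $d_A=d_C=2$ | $\min\{d_B^{7/8}/\varepsilon,\ d_B^{6/7}/\varepsilon^{8/7}\}$ | $d_B/\varepsilon$ |
| $d_A=d_B=d_C=d$ | $d^{7/4}/\varepsilon$ | $d^{7/4}/\varepsilon$ |
| $d_A=d_C=d,\ d_B=d^2$ | $d^{5/2}/\varepsilon$ | $d^{8/3}/\varepsilon$ |
| $d_A=d_B=d,\ d_C=2$, constant $\varepsilon$ | $d^{4/3}$ | $d^{3/2}$ |

*Table 1: Conditional mutual information testing, up to polylogarithmic factors.*

As an application, take a controlled Markov chain on $[d]\times[d]$ with $k$ actions, and let $B_t$ be the current state and action. One trajectory of length $\widetilde O(kd^{8/3}/\varepsilon)$, collected under any policy, suffices to test whether the two coordinates of the next state are independent given $B_t$. The transition kernel has about $kd^4$ parameters.

The new lower bounds rest on what we call a *forgery* (Definition 2). It consists of a mixture of product distributions and a mixture of dependent ones, each with stopping rules, whose stopped samples have exactly the same law. If the number of samples is fixed, no forgery has length four or more. Indeed, $\|W-W_A\otimes W_C\|_2^2$ is a polynomial of degree four in $W$, so its mean is determined by the law of four samples. This number four produces the exponents $6/7$ and $7/8$ of Regime III. Optional stopping raises it to a power of the alphabet size.

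**Result 2 (Length of forgeries)** *For $d_A\ge d_C\ge2$, the largest length of a forgery is $m_*$, up to factors polylogarithmic in $d_A$.*

**Organization of the paper:** Section 2 defines the model. Section 3 explains the constructions and the tester, and derives both results from the technical statements. Appendix A contains preliminaries and reductions. Appendices B and C prove the lower bounds for Regimes IV and V, and Appendix D proves the upper bound.

## 2. Formal Problem Definitions and Notations

We call $a\in[d_A]$ a *row*, $c\in[d_C]$ a *column*, $(a,c)$ a *cell*, and $b\in[d_B]$ a *stratum*. For a distribution $W$ on cells, $\Delta(W)$ denotes either $\|W-W_A\otimes W_C\|_1$ or the mutual information $D(W\|W_A\otimes W_C)$.

**Problem 1 (Conditional independence testing under an unknown policy)** *An instance consists of distributions $(W_b)_{b\in[d_B]}$ and a policy. For $t=1,\dots,N$, the policy chooses $B_t$ as a function of the earlier samples and a private random seed. Then $(A_t,C_t)\sim W_{B_t}$ is drawn afresh. Put*

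$$\overline\Delta=\frac1N\sum_{t=1}^N\Delta(W_{B_t}).$$

*A tester sees only $(A_t,B_t,C_t)_{t\le N}$. On every instance it must satisfy:*

1. *If every $W_b$ is a product distribution, then $\Pr[\text{reject}]\le1/3$.*
2. $\Pr[\text{accept and }\overline\Delta\ge\varepsilon]\le1/3$.

*We write $\mathrm{SC}^{\rm ad}_\Delta$ for the least $N_0$ such that a tester exists for every $N\ge N_0$.*

If the $B_t$ are i.i.d., then $\mathbb E\overline\Delta$ is $I(A:C|B)$ or $\|P_{ABC}-P_{A|B}P_BP_{C|B}\|_1$, as in Theorem 1. The guarantees must hold for every pair of distributions and policy, so a hard policy may be tailored to the $W_b$.

**Definition 2 (Forgery)** *A* stopped source *of length $M$ is a distribution $W$ on cells, together with a randomized stopping time $1\le\tau\le M$ for i.i.d. samples $X_1,X_2,\ldots\sim W$. Its output is $(X_1,\dots,X_\tau)$. A* forgery *of length $M$ is a pair $\mathcal S_0,\mathcal S_1$ of distributions over such sources with three properties:*

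1. *Under $\mathcal S_0$, $W$ is always a product distribution.*
2. *Under $\mathcal S_1$, $\mathbb E\big[\tau\,\|W-W_A\otimes W_C\|_1\big]\ge c_0M$, where $c_0=10^{-4}$.*
3. *The output has the same law under $\mathcal S_0$ and $\mathcal S_1$.*

A forgery of length one always exists. Compare the uniform distribution on $\{(1,1),(2,2)\}$ with a point mass at a random one of these two cells.

**General Notation:** We write $K=d_Ad_C$, and $N_b$ for the number of visits to stratum $b$. Logarithms are natural. The symbol $\lesssim$ hides absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(d_Ad_Bd_C/\varepsilon)$.

## 3. Overview of Techniques

### 3.1. Overview of the Lower Bounds

A forgery can be repeated independently in every stratum. Its two output laws agree exactly, so no evidence accumulates.

**Lemma 3** *There are absolute constants $n_0,\varepsilon_0$ such that the following holds for $d_B\ge n_0$ and $\varepsilon\le\varepsilon_0$. If a forgery of length $M$ exists, then $\mathrm{SC}^{\rm ad}_\Delta=\Omega(d_BM/\varepsilon)$ for both distances.*

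We construct two forgeries. In the first, an independent source is stopped so that it looks dependent. In the second, a dependent source is stopped so that it looks independent.

**Theorem 4 (Regime IV)** *There is an absolute constant $c>0$ such that, for $d_A,d_C\ge2$ and sufficiently large $K=d_Ad_C$, a forgery of length $\lfloor cK^{1/3}/\log^{7/3}K\rfloor$ exists.*

The dependent source is the empirical distribution of $K$ draws from a random product $p\otimes q$. It reveals itself by repeating each earlier sample with extra probability $1/K$.

We choose $p$ and $q$ so that the mass of every observed row and column stays uncertain at a scale of about $1/M$. This extends the hidden heavy rows and columns of Canonne et al. (2018) and Seyfried et al. (2026). The stopping rule of the product source knows these masses. By varying a stopping probability of order $1/M$, it creates a correlation of order $1/M$ between the masses of the row and column of each sample. Among the surviving runs, that cell gains probability about $M^{-3}$. This matches $1/K$ when $M\approx K^{1/3}$.

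**Theorem 5 (Regime V)** *For $d_C\ge2$ and sufficiently large $d_A$, a forgery of length $\lfloor\sqrt{d_A}/100\rfloor$ exists.*

Here $C$ is a bit, and almost every row determines it. A repeated row would therefore repeat its bit. We add one hidden row of mass about $d_A^{-1/2}$ with a biased bit, and tend to stop when its first appearance shows the likelier value. Among the surviving runs, its second appearance tends to contradict its first. The two effects can be made to cancel exactly.

### 3.2. Overview of the Upper Bound

**Theorem 6** *For $d_A\ge d_C\ge2$ and $0<\varepsilon\le1$,*

$$\mathrm{SC}^{\rm ad}_{\rm KL}=\widetilde O\Big(R_{\rm I}^{\rm KL}+R_{\rm II}+\frac{d_Bm_*}{\varepsilon}\Big),\qquad
\mathrm{SC}^{\rm ad}_{\ell_1}=\widetilde O\Big(R_{\rm I}^{\ell_1}+R_{\rm II}+\frac{d_Bm_*}{\varepsilon}+\frac{d_B}{\varepsilon^2}\Big).$$

The tester combines three known devices:

- It downweights heavy rows and columns, a form of flattening (Diakonikolas and Kane, 2016; Canonne et al., 2018).
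- It simulates the product distribution by swapping columns within a stratum (Seyfried et al., 2025).
- It scores fresh pairs of samples against earlier data, as sequential independence tests do (Podkopaev et al., 2023).

The new task is to bound the bias that a policy can create, since this bias adds up linearly over the strata. A policy may stop in the middle of a pair. It may also continue only those strata whose earlier data are misleading.

Suppose a stratum has about $M$ samples, and the weighted row and column masses are $O(\alpha)$ and $O(\beta)$. We show that both effects cost only $\widetilde O(M\alpha\beta)$ per stratum. The signal is $M^2$ times a truncated, weighted squared distance. Comparing it with the noise gives Regimes I and II. Comparing it with the bias gives Regimes IV and V.

### 3.3. Deriving the Results

**Proof of Result 1.** The upper bounds are Theorem 6. Note that $d_B/\varepsilon^2\le d_Bm_*/\varepsilon$ when $\varepsilon\ge1/m_*$.

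The i.i.d. lower bounds carry over by Lemma 9. For $d_B\ge n_0$, Lemma 3 gives $\widetilde\Omega(d_Bm_*/\varepsilon)$, using Theorems 4 and 5, or the forgery of length one for bounded alphabets. For $d_B<n_0$ this term is $O(R_{\rm II})$, because $m_*\le K^{1/2}$. Finally $R_{\rm III}\le d_Bm_*/\varepsilon$, which gives the formula displayed in the introduction. ∎

**Proof of Result 2.** The lower bound follows from the same forgeries. For the upper bound, take $\varepsilon=\varepsilon_0$ and $d_B=n_0K^2$. Theorem 6 then gives $\widetilde O(d_Bm_*)$, so Lemma 3 forces $M=\widetilde O(m_*)$. ∎

## Conclusion

We determined, up to polylogarithmic factors, the sample complexity of conditional mutual information testing when an unknown policy chooses the conditioning variable. In $\ell_1$ distance our bounds need not match when $\varepsilon<1/m_*$, and we leave that range open. Our hard policies depend on the distributions being sampled. It would be interesting to know how much a tester gains when the policy is known to it.

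## Appendix A. Extended Preliminaries

**Stacks.** As is standard for Markov chains (Billingsley, 1961), we draw independent i.i.d. sequences $X_{b,1},X_{b,2},\ldots\sim W_b$ in advance. The $j$-th visit to $b$ outputs $X_{b,j}$. An event defined on these stacks has the same probability under every policy. The event $\{N_b\ge M\}$ is determined by the seed, the other stacks, and the first $M-1$ entries of stack $b$.

**Stopping rules.** Let $1=w_0\ge w_1\ge\dots\ge w_{M-1}\ge0$, where $w_t$ is a function of the first $t$ samples. Draw $U$ uniformly from $[0,1]$, and take sample $t+1$ if and only if $t<M$ and $U<w_t$. We call the $w_t$ the *survival weights* of this rule.

If the samples are images of finer i.i.d. variables, a rule may use those variables too. It simply draws each of them from its conditional law given the sample. The law of the output is determined by the measures

$$\Pr[\tau>t,\ (X_1,\dots,X_{t+1})\in\cdot\,],\qquad0\le t<M.\tag{1}$$

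**Fact 7 (Pitman–Yor process; Pitman, 1996)** *For $0<\sigma<1$ and $\theta>0$, there is a random discrete probability measure $p$ on $[0,1]$ with the following properties. Let $a_1,a_2,\dots$ be i.i.d. from $p$, and condition on $a_1,\dots,a_t$.*

1. *A value seen $k$ times is repeated next with probability $(k-\sigma)/(\theta+t)$. Otherwise the next value is new and uniform on $[0,1]$.*
2. *For a value $a$ seen $k$ times, $p(a)\sim\mathrm{Beta}(k-\sigma,\ \theta+t-k+\sigma)$. This mass is independent of the normalized restriction of $p$ to $[0,1]\setminus\{a\}$.*

**Lemma 8** *Let $\Pi=W_A\otimes W_C$, let $\Lambda=\sum_x(W(x)-\Pi(x))^2/(W(x)+\Pi(x))$, and let $0<\varepsilon\le 1$. Then $D(W\|\Pi)\le12\log(2K/\varepsilon)\,\Lambda+\varepsilon/2$.*

**Proof.** Write $D(W\|\Pi)=\sum_x\big(W\log(W/\Pi)-W+\Pi\big)$. Let $e$ be the contribution of a given cell to $\Lambda$.

If $W\le2\Pi$, the term of that cell is at most $(W-\Pi)^2/\Pi\le3e$. Otherwise $e\ge W/6$, and the term is at most $W\log(1/W)$ because $\Pi\ge W^2$. This is at most $12e\log(2K/\varepsilon)$ if $W\ge(\varepsilon/2K)^2$. If not, it is at most $\sqrt W\le\varepsilon/(2K)$. Summing over the $K$ cells proves the claim. ∎

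**Lemma 9** *For $\varepsilon\le\varepsilon_0$ and both distances, $\mathrm{SC}^{\rm ad}_\Delta=\widetilde\Omega(\mathrm{SC}^{\rm iid}_\Delta)$.*

**Proof.** First, $\mathrm{SC}^{\rm ad}_\Delta=\Omega(1/\varepsilon)$. Use a single stratum, and put mass $1-2\varepsilon$ on $(1,1)$ and $2\varepsilon$ on $(2,2)$. This distribution has $\Delta\ge\varepsilon$, and distinguishing it from a point mass takes $\Omega(1/\varepsilon)$ samples.

Now let the $B_t$ be i.i.d. with $\mathbb E\overline\Delta\ge2\varepsilon$. Each summand of $\overline\Delta$ lies in $[0,2+\log d_C]$. By Chebyshev's inequality, $\overline\Delta\ge\varepsilon$ with probability at least $0.99$ once $N$ is a large multiple of $(\log d_C)/\varepsilon$. A tester for Problem 1 then solves the i.i.d. problem at threshold $2\varepsilon$ with error at most $0.35$. A constant number of repetitions reduces the error to $1/3$. ∎

**Proof of Lemma 3.** Let $n=d_B-1$. For $i\in\{0,1\}$, draw $n$ independent stopped sources from $\mathcal S_i$ and assign them to the first $n$ strata. The policy visits these strata in order, each until its rule stops. It spends all remaining time in the last stratum, which carries a point mass. For $N\ge nM$, the data have the same law for $i=0$ and $i=1$.

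Let $\rho_b$ be the $\ell_1$ distance of $W_b$ from the product of its marginals. For both distances $\Delta(W_b)\ge\rho_b^2/2$, by Pinsker's inequality or because $\rho_b\le2$.

Under $\mathcal S_1$, the variables $\tau_b\rho_b^2/2$ are i.i.d. and lie in $[0,2M]$. Their mean is at least $c_0^2M/2$ by Cauchy–Schwarz. If $n_0$ is large, their sum is at least $c_0^2nM/4$ with probability at least $0.9$.

Take $N=\lfloor c_0^2nM/(4\varepsilon)\rfloor$, which is at least $nM$ for $\varepsilon\le c_0^2/4$. A tester would accept with probability at least $2/3$ for $i=0$, and at most $1/3+0.1$ for $i=1$. This contradicts the equality of the two laws. ∎

## Appendix B. Lower Bound Proof of Regime IV

We prove Theorem 4. Throughout, $K$ is large and

$$\ell=\lceil10^5\log K\rceil,\quad M=\lfloor cK^{1/3}/\log^{7/3}K\rfloor\ge2,\quad\sigma=1-\frac1\ell,\quad\theta=\ell M,\quad h=\frac{c_0}{M}.$$

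### B.1. Construction of Hard Instances

Draw $p$ and $q$ independently as in Fact 7. We work with samples $x_t=(a_t,c_t)\in[0,1]^2$, of which only the cell $(\lceil d_Aa_t\rceil,\lceil d_Cc_t\rceil)$ is output. A history $x_{1:t}$ is *regular* if no value occurs more than $\ell$ times among $a_{1:t}$, and likewise among $c_{1:t}$.

**The dependent source.** Draw $Z_1,\dots,Z_K$ i.i.d. from $p\otimes q$. A sample is $Z_I$ for a uniform index $I\in[K]$. After $t<M$ samples, the rule continues if all three of the following hold:

- The indices used so far are distinct.
- The history is regular.
- A fresh coin with success probability $1-h$ succeeds.

Let $Q_t$ be the law of $t$ i.i.d. samples from the random measure $p\otimes q$. Let $\mathbb E_t$ denote posterior expectation given $x_{1:t}$ in that model. Under this posterior, $p$ and $q$ are independent. Put

$$S_t=(1-h)^t\prod_{j=0}^{t-1}(1-j/K).$$

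Given distinct indices, the history has law $Q_t$. The next index is new with probability $1-t/K$, and equals each earlier index with probability $1/K$. So the measure (1) of the dependent source is

$$S_t\,\mathbf 1[x_{1:t}\text{ regular}]\;Q_t(dx_{1:t})\Big[\Big(1-\frac tK\Big)\mathbb E_tp\otimes\mathbb E_tq+\frac1K\sum_{i\le t}\delta_{x_i}\Big](dx_{t+1}),\tag{2}$$

where $\delta_x$ is the point mass at $x$. To reproduce these point masses from a product source, we use the following lemma, proved in Section B.3.

**Lemma 10** *For each regular history of length $t<M$ and each value $a$ among $a_{1:t}$, there is a function $\phi^t_a(p)$ such that:*

1. *$\mathbb E_t[\phi^t_a(p)\,p]=\delta_a$, as measures on $[0,1]$.*
2. *$|\phi^t_a(p)|\lesssim\ell^3M$ for every $p$.*
3. *$|\phi^t_a(p)-\phi^{t-1}_a(p)|\lesssim\ell^3$ for every $p$, if $a\ne a_t$.*

Let $\psi^t_c(q)$ be the corresponding functions for the second coordinate.

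**The product source.** Sample from $p\otimes q$. On regular histories use the survival weights

$$w_t=S_tf_t,\qquad f_t=1-\frac tK+\frac1K\sum_{i\le t}\phi^t_{a_i}(p)\,\psi^t_{c_i}(q).$$

On all other histories put $w_t=0$.

### B.2. Equality of the Output Laws

We first check that the weights are nonnegative and nonincreasing. On a regular history, the sum defining $f_t$ differs from the one defining $f_{t-1}$ in three ways:

- There is one new term, of size $O(\ell^6M^2)$.
- At most $2\ell$ old terms share a coordinate with $x_t$. Each changes by $O(\ell^6M^2)$.
- Each of the at most $M$ other terms changes by $O(\ell^6M)$.

Thus $|f_t-f_{t-1}|\lesssim\ell^7M^2/K$, which is at most $h/2$ if $c$ is small enough. Since $f_0=1$, we get $f_t\ge1/2$ and $f_t\le(1+h)f_{t-1}$. Together with $S_t\le(1-h)S_{t-1}$, this gives $0\le w_t\le w_{t-1}$ for every $p$ and $q$.

The measure (1) of the product source is $Q_t(dx_{1:t})\,\mathbb E_t[w_t\,p\otimes q](dx_{t+1})$. By posterior independence and Lemma 10,

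$$\mathbb E_t\big[\phi^t_{a_i}\psi^t_{c_i}\;p\otimes q\big]=\delta_{a_i}\otimes\delta_{c_i}=\delta_{x_i}.$$

So this measure equals (2), and the two outputs have the same law.

### B.3. Remaining Proofs of Regime IV

**Proof of Lemma 10.** Suppose $a$ has occurred $k$ times. Put $s=k-\sigma\in[1/\ell,\ell]$, $T=\theta+t$ and $y=p(a)$, so that $y\sim\mathrm{Beta}(s,T-s)$ under the posterior. The Beta moments give

$$G:=\mathbb E_t(1-y)^M=\prod_{j=0}^{M-1}\Big(1-\frac s{T+j}\Big),\qquad\mathbb E_t\big[y(1-y)^M\big]=\frac{Gs}{T+M}.$$

Define

$$\phi^t_a=1+\lambda\Big(1-\frac{(1-y)^M}G\Big),\qquad\lambda=\frac{(T-s)(T+M)}{sM}.$$

Then $\mathbb E_t\phi^t_a=1$, and

$$\mathbb E_t[\phi^t_a\,y]=\frac sT+\lambda\Big(\frac sT-\frac s{T+M}\Big)=1.$$

Hence $\mathbb E_t[\phi^t_a(1-y)]=0$. By Fact 7 we have $p=y\delta_a+(1-y)p'$ with $p'$ independent of $y$. This proves the first claim.

Since $s/T\le1/M$, we have $G\ge1/4$. Also $\lambda\lesssim\ell^3M$. This proves the second claim.

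If $a\ne a_t$, passing from $t-1$ to $t$ leaves $s$ unchanged and increases $T$ by one. Replacing $T$ by $T+1$ multiplies $\lambda$ by $1+O(1/M)$. It multiplies $G$ by

$$1+\frac{sM}{(T-s)(T+M)}=1+O(1/M).$$

So both $\lambda$ and $\lambda/G$ change by $O(\ell^3)$, which proves the third claim. ∎

**Dependence of the source.** Fix at least $K/9$ disjoint $2\times2$ blocks of cells. Call a block *diagonal* if each of its two diagonal cells contains exactly one of the points $Z_j$ and its other two cells contain none.

A product distribution has determinant zero on every block. It must therefore differ from $W$ by at least $1/(2K)$ in some cell of each diagonal block.

For $K$ i.i.d. uniform points, a block is diagonal with probability $(1-1/K)(1-4/K)^{K-2}\ge0.01$. We compare the $Z_j$ with such points. By Fact 7, a given coordinate of a given $Z_j$ is shared with another point with probability at most

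$$\sum_{i=1}^{K-1}\frac{1-\sigma}{\theta+i}\le\frac{\log K}{\ell}\le10^{-5}.$$

Given the pattern of ties, the distinct values are independent and uniform. Resampling all shared coordinates independently therefore produces $K$ i.i.d. uniform points. Each moved point affects at most two blocks.

The expected number of diagonal blocks is thus at least $(0.01/9-4\cdot10^{-5})K\ge10^{-3}K$. Hence $\mathbb E\|W-W_A\otimes W_C\|_1\ge5c_0$.

By Fact 7, some value occurs more than $\ell$ times among $M$ draws from $p$ with probability at most $\binom M{\ell+1}\ell!/\theta^\ell\le M\ell^{-\ell}$. Therefore

$$\Pr[\tau<M]\le M^2/K+2M\ell^{-\ell}+Mh\le2c_0.$$

The $\ell_1$ distance is at most $2$, so $\mathbb E[\tau\|W-W_A\otimes W_C\|_1]\ge M(5c_0-4c_0)=c_0M$. This completes the proof of Theorem 4. ∎

## Appendix C. Lower Bound Proof of Regime V

We prove Theorem 5 using only two columns, labelled $\pm1$.

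### C.1. Construction of Hard Instances

Let $d=d_A$ be large, and put

$$M=\lfloor\sqrt d/100\rfloor,\qquad x=\frac4{\sqrt d},\qquad\lambda=\frac{1-x}{d-1}\le\frac1d.$$

In both sources, a uniformly random row $J$ has mass $x$, and every other row has mass $\lambda$. Both rules stop as soon as a row repeats. For $1\le t<M$ define

$$\bar z_t=\frac{x^2/4-\lambda^2(d-t)}{x^2/2+\lambda x(t-1)},\qquad z_t=\frac{4\bar z_t-1}3.\tag{3}$$

The numerator lies in $[3/d,4/d]$ and the denominator in $[8/d,12/d]$. Hence $\bar z_t\in[1/4,1/2]$ and $z_t\in[0,1/3]$. Increasing $t$ by one adds $\lambda^2$ to the numerator and $\lambda x$ to the denominator. Since $\lambda/x\le1/4\le\bar z_t$, both sequences are nonincreasing.

**The product source.** The column is a uniform sign, independent of the row. Until a row repeats, the survival weight is $\bar z_t$ if $J$ has appeared, and $1$ otherwise.

**The dependent source.** Draw independent uniform signs $s_1,\dots,s_d$. A row $a\ne J$ always comes with column $s_a$. Row $J$ comes with column $s_J$ with probability $3/4$. Until a row repeats, the survival weight is $z_t$ if $J$ has appeared with column $s_J$, and $1$ otherwise.

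### C.2. Equality of the Output Laws

Fix distinct rows $a_1,\dots,a_t$, a further row $a_{t+1}$, and signs $c_1,\dots,c_{t+1}$. We compare the probabilities (1). Note that $\frac34z_t+\frac14=\bar z_t$.

Suppose first that $a_{t+1}$ is new. Averaging over the signs $s_a$ gives a factor $2^{-(t+1)}$, times $\bar z_t$ if $J\in\{a_1,\dots,a_t\}$. The product source gives the same value.

Now suppose $a_{t+1}=a_i$, and put $y=c_ic_{t+1}$. We sum over three cases: $J=a_i$, $J$ is another observed row, or $J$ is unobserved. The dependent source gives

$$\frac{\lambda^{t-1}}{d\,2^{t+1}}\Big\{x^2\Big[\tfrac34z_t\big(1+\tfrac y2\big)+\tfrac14\big(1-\tfrac y2\big)\Big]+(t-1)\lambda x\bar z_t(1+y)+(d-t)\lambda^2(1+y)\Big\}.$$

The product source gives the same expression with $y$ replaced by $0$. The coefficient of $y$ inside the braces is

$$\frac{x^2(2\bar z_t-1)}4+(t-1)\lambda x\bar z_t+(d-t)\lambda^2,$$

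which vanishes by (3). So the output laws agree.

### C.3. Dependence of the Source

Each row other than $J$ determines its column. Hence

$$\|W-W_A\otimes W_C\|_1\ge2(1-x)\min\{W_C(1),W_C(-1)\}.$$

The mass $W_C(1)$ has mean $1/2$ and variance $O(1/d)$. The expected distance is therefore at least $1/2$ for large $d$.

The rule stops early only if $J$ appears or another row repeats. This has probability at most $Mx+M^2\lambda\le1/20$. Thus $\mathbb E[\tau\|W-W_A\otimes W_C\|_1]\ge0.4M$, which completes the proof of Theorem 5. ∎

## Appendix D. Proof of the Upper Bound

We prove Theorem 6. The constants $C_1,C_2,C_3$ below are absolute. Let $\ell=\lceil C_0\log(Nd_BK/\varepsilon)\rceil$, where $C_0$ is chosen last and sufficiently large. We assume that $N$ is at least $\ell^{50}$ times the relevant sum in Theorem 6. This holds for all $N$ beyond a polylogarithmic multiple of that sum.

### D.1. The Tester

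A *scale* is a triple $(M,\alpha,\beta)$. Here $M\in[\ell,N]$ is a power of two. The numbers $\alpha,\beta$ range over $\alpha_0,2\alpha_0,4\alpha_0,\dots$, from $\alpha_0=\ell/M$ up to the first value that is at least $1$. There are at most $\ell^3$ scales. For each scale put

$$n=\min\{d_B,N/M\},\qquad\kappa^2=\min\{\alpha,d_A\alpha^2\}\cdot\min\{\beta,d_C\beta^2\},\qquad\nu=1+M\kappa.$$

At most $n$ strata have $N_b\ge M$.

The *residual* of a pair of samples $(a,c),(a',c')$ is the function $r=\mathbf 1_{(a',c')}-\mathbf 1_{(a',c)}$ on cells. The residual of $2M$ samples is the sum of the residuals of their $M$ consecutive disjoint pairs.

For each scale, the tester sets $T=0$. It cuts the samples of each stratum, in order of arrival, into four segments.

1. **Pilot ($M$ samples).** Compute the empirical marginals $\hat p,\hat q$. Set $u_a=\alpha/(\alpha+\hat p_a)$, $v_c=\beta/(\beta+\hat q_c)$ and $\omega(a,c)=u_av_c$. Write $\langle f,g\rangle=\sum_x\omega(x)f(x)g(x)$.
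2. **Screening ($\ell$ batches of $4M$ samples).** In each batch compute $Z=\langle R,R'\rangle$ from the residuals of its two halves. Reject if all batches are complete and more than half have $Z>C_1\nu$.
3. **Reference ($2M$ samples).** Compute their residual $R_b$.
4. **Window ($2M$ samples).** For each complete pair, with residual $r$, add $Y=\langle R_b,r\rangle$ to $T$.

The tester rejects if, at some scale,

$$T>\Theta:=2\ell^5\big(\sqrt n\,\nu+nM\alpha\beta\big).$$

It accepts if it never rejects. A stratum with $N_b\ge5\ell M$ completes all four segments.

### D.2. Analysis of One Stratum

Fix a scale and a stratum, and work with its stack. Let $p,q$ be the marginals of $W$. Put $\Pi=p\otimes q$, and from now on let $\delta=W-\Pi$. The two cells in the residual of a pair have laws $W$ and $\Pi$, so $\mathbb Er=\delta$.

Call a segment *accurate* if its empirical marginals satisfy $|\hat p_a-p_a|\le(p_a+\alpha_0)/2$ for all $a$, and likewise for $q$. By Bernstein's inequality, the pilot and the reference are both accurate except with probability $O(d_A)e^{-\Omega(\ell)}$.

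For the rest of this subsection, condition on an accurate pilot. Then $u_ap_a\le2\min\{\alpha,p_a\}$, and $u_a\ge1/3$ whenever $p_a\le\alpha$. The analogous bounds hold for $v$. Hence

$$\omega\le1,\qquad\omega\Pi\le4\alpha\beta,\qquad\sum_x(\omega\Pi)^2\le16\kappa^2.\tag{4}$$

Let $\chi=\langle\delta,\delta\rangle$ and $S=M^2\chi$.

**Lemma 11 (Screening)** *For suitable constants $C_1,C_2$:*

1. *If $\delta=0$, screening rejects with probability $e^{-\Omega(\ell)}$.*
2. *If $S>C_2\nu$, screening applied to the stack rejects with probability $1-e^{-\Omega(\ell)}$.*
3. *If $S\le C_2\nu$, then $M\,\mathbb EY^2\lesssim\nu^2$.*

**Proof.** Let $\overline W=W+\Pi\le2\Pi+|\delta|$ and $\bar\kappa^2=\sum(\omega\overline W)^2$. By (4), $\bar\kappa^2\lesssim\kappa^2+\chi$, so $M\bar\kappa\lesssim\nu+\sqrt S$.

For any fixed $f$ we have $\mathbb E\langle f,r\rangle^2\le2\sum\overline W\omega^2f^2$. Also $\mathbb Er(x)^2\le\overline W(x)$. For independent pair residuals $r,r'$, it follows that

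$$\mathbb E\langle r,r'\rangle^2\le2\bar\kappa^2,\qquad\mathbb E\langle\delta,r\rangle^2\le2\bar\kappa\chi.$$

We have $\mathbb EZ=S$. Expanding the residuals around their means bounds both $\operatorname{Var}Z$ and $M\,\mathbb EY^2$ by

$$M^2\,\mathbb E\langle r,r'\rangle^2+2M^3\,\mathbb E\langle\delta,r\rangle^2\lesssim(\nu+\sqrt S)^2+(\nu+\sqrt S)S.$$

This gives the third claim. By Chebyshev's inequality, $\Pr[Z>C_1\nu]\le0.1$ if $S=0$ and $C_1$ is large. Similarly, $\Pr[Z>C_1\nu]\ge0.9$ if $S>C_2\nu$ and $C_2$ is large in terms of $C_1$. The batches are independent given the pilot, which gives the first two claims. ∎

The mean score of a window pair, given the reference, is $\mu=\langle R_b,\delta\rangle$. A policy may know $\mu$ before it enters the window, so we need a lower bound on its realized value.

**Lemma 12 (Drift)** *There is a set $H$ of cells, determined by $W$ and the pilot, with $\sum_{x\in H}|\delta(x)|\le C_3\ell/M$. There is also a function $\xi\ge0$ of the reference with $\mathbb E\xi\lesssim\ell\alpha\beta$. With probability at least $1-e^{-\ell}$, they satisfy*

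$$\mu\ge\frac M4\chi'-C_3\ell\alpha\beta-\xi,\qquad\text{where }\ \chi'=\sum_{x\notin H}\omega(x)\delta(x)^2.$$

**Proof.** Let $g=\omega\delta$, so that $g\ge-4\alpha\beta$ by (4). Let $\gamma\ge0$ be the least number with $\sum_{g(x)>\gamma}\delta(x)\le C_3\ell/M$. Put

$$H=\{g>\gamma\},\qquad\tilde g=\min\{g,\gamma\},\qquad\tilde\chi=\sum_x\tilde g(x)\delta(x).$$

Every term of $\tilde\chi$ is nonnegative, so $\tilde\chi\ge\chi'$. Minimality of $\gamma$ gives $\tilde\chi\ge\gamma C_3\ell/M$.

Let $x_j\sim W$ and $x'_j\sim\Pi$ be the two cells in the residual of the $j$-th reference pair. Then

$$\mu\ge\sum_{j=1}^M\big(\tilde g(x_j)-\tilde g(x_j')\big)-\xi,\qquad\xi:=\sum_{j=1}^M\big(g(x'_j)-\gamma\big)_+.$$

By (4), $\mathbb E\xi\le M\sum_{x\in H}\Pi\omega\delta\le4C_3\ell\alpha\beta$.

Put $\bar\gamma=\gamma+4\alpha\beta$. The summands in the first sum are i.i.d., have mean $\tilde\chi$, and are bounded by $2\bar\gamma$ in absolute value. Their second moment is at most

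$$2\sum(2\Pi+|\delta|)\tilde g^2\le2(8\alpha\beta+\bar\gamma)\tilde\chi\le6\bar\gamma\tilde\chi.$$

By Bernstein's inequality, with probability at least $1-e^{-\ell}$ their sum is at least $M\tilde\chi/2-C\ell\bar\gamma$. Here $C$ is absolute and does not depend on $C_3$. Taking $C_3=4C$ makes $C\ell\gamma\le M\tilde\chi/4$, and the claim follows. ∎

### D.3. Summing over the Strata

**Lemma 13** *On every instance, both of the following hold with probability at least $2/3$.*

1. *If every $W_b$ is a product distribution, the tester accepts.*
2. *If the tester accepts, then at every scale*

$$M^2\sum_{b:\,N_b\ge5\ell M}\chi'_b\le8\Theta.\tag{5}$$

**Proof.** Take a union bound over all stacks and scales. With probability at least $0.9$, all pilots and references are accurate, screening behaves as in the first two claims of Lemma 11, and the inequality of Lemma 12 holds. Call this event $\mathcal G$. It does not involve the policy.

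Fix a scale. Call a stratum *eligible* if its pilot is accurate and $S\le C_2\nu$. This depends only on $W_b$ and the pilot. On $\mathcal G$, every product stratum is eligible. If the tester accepts, then so is every stratum that enters its window.

Split the score of each window pair as

$$Y=\mu+D_1+D_2.$$

Here $\mu+D_1$ is the conditional mean of $Y$ given the pilot, the reference, and the first sample of the pair. For eligible strata, add $D_1$ to a running sum $\mathcal M$ when the first sample is observed, and add $D_2$ when the second is observed. The policy chooses each stratum before seeing its next sample, so $\mathcal M$ is a martingale.

Its observed increments form a subset of those defined on the stacks with $N_b\ge M$. That event is independent of the entries of stack $b$ after the pilot. Also $\mathbb E[D_1^2+D_2^2]\le\mathbb EY^2$. Lemmas 11 and 12 therefore give

$$\mathbb E\mathcal M^2\lesssim n\nu^2,\qquad\mathbb E\sum_{b\text{ eligible},\,N_b\ge M}\xi_b\lesssim n\ell\alpha\beta.$$

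Apply Markov's inequality and a union bound over the $\ell^3$ scales. With probability $1-O(1/\ell)$, at every scale we have $|\mathcal M|\le\ell^2\sqrt n\,\nu$ and $\sum\xi_b\le\ell^5n\alpha\beta$. Assume this and $\mathcal G$ from now on.

Each stratum has at most one incomplete pair, whose $D_1$ enters $\mathcal M$ but not $T$. If its first sample has column $c$, then

$$D_1=\sum_{c'}q_{c'}F(c')-F(c),\qquad F(c):=v_c\sum_ap_au_aR_b(a,c).$$

The sum $\sum_a|R_b(a,c)|$ is at most the number of reference samples in column $c$. By accuracy, this number is at most $3M(q_c+\alpha_0)$. Hence $|F(c)|\le18M\alpha\beta$ for every $c$, and $|D_1|\le36M\alpha\beta$.

Let $J_b\le M$ be the number of complete window pairs in stratum $b$. If all strata that enter their windows are eligible, we obtain

$$\Big|T-\sum_bJ_b\mu_b\Big|\le\ell^2\sqrt n\,\nu+36nM\alpha\beta.$$

If every $W_b$ is a product distribution, then every $\mu_b$ is zero. So $T\le\Theta$, and the tester accepts.

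If the tester accepts, Lemma 12 gives $T\ge\frac M4\sum_bJ_b\chi'_b-\Theta$. Combining this with $T\le\Theta$ yields (5). ∎

### D.4. Finding a Violated Scale

It remains to show that $\overline\Delta\ge\varepsilon$ contradicts (5) when all pilots are accurate. This part is deterministic.

Put $e_b=|\delta_b|$ for $\ell_1$, and $e_b=\delta_b^2/(W_b+\Pi_b)$ for KL. In both cases $e_b\le|\delta_b|$. If $\overline\Delta\ge\varepsilon$, then by Lemma 8 in the KL case,

$$\sum_bN_b\sum_xe_b(x)\ge N\varepsilon/\ell.$$

Strata with $N_b<10\ell^2$ contribute at most $20\ell^2d_B\le N\varepsilon/(2\ell)$. Assign each other stratum to the largest power of two $M$ with $5\ell M\le N_b$. Assign each of its cells $(a,c)$ to the smallest grid values $\alpha\ge p_a$ and $\beta\ge q_c$.

One scale receives at least an $\ell^{-3}$ fraction of the remaining sum. Fix that scale. Let $\eta_b$ be the sum of $e_b$ over the cells of stratum $b$ that are assigned to it and lie outside $H_b$. Define $\Gamma$ by $n\Gamma=M\sum_b\eta_b$. Since $N_b<10\ell M$ for the strata assigned to $M$,

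$$n\Gamma\ge\frac{N\varepsilon}{20\ell^5}-C_3\ell d_B\ge\frac{N\varepsilon}{\ell^6},\qquad\text{and}\qquad\Gamma\le2M.$$

Write $x\gg y$ for $x\ge\ell^{30}y$. We have $n\le d_B$ and $n^3\min\{M,d_A\}\le d_B^2\min\{N,d_Ad_B\}$. The assumption on $N$ therefore gives

$$\underbrace{n\Gamma^4\gg d_A^2d_C\min\{M,d_A\}}_{\text{(I)}},\qquad\underbrace{n\Gamma^4\gg K^2}_{\text{(II)}},\qquad\underbrace{\Gamma^3\gg K}_{\text{(IV)}},\qquad\underbrace{\Gamma^2\gg d_A}_{\text{(V)}}.$$

Each inequality comes from the regime with the same number.

Call the rows *light* if $\alpha=\alpha_0$ and *heavy* otherwise, and likewise the columns. The assigned cells of a stratum lie in at most $k_A$ rows, where $k_A=d_A$ for light rows and $k_A=2/\alpha$ for heavy rows. Define $k_C$ in the same way.

On the assigned cells, $\omega\ge1/9$. Let $\Sigma$ be the left side of (5). Cauchy–Schwarz gives

$$\Sigma\ge\frac{n\Gamma^2}{9\min\{K,\ k_Ak_C\}}.\tag{6}$$

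The right side of (5) equals $16\ell^5(\sqrt n+\sqrt nM\kappa+nM\alpha\beta)$. By (6) and (II), $\Sigma>48\ell^5\sqrt n$. We check that $\Sigma$ also exceeds $48\ell^5$ times the *noise* $\sqrt nM\kappa$ and the *bias* $nM\alpha\beta$.

**Light rows, light columns.** Here $\Sigma\ge n\Gamma^2/(9K)$. The noise is at most $\ell\sqrt n$, which is handled by (II). The bias is $n\ell^2/M\le2n\ell^2/\Gamma$, which is handled by (IV).

**Light rows, heavy columns.** Here $\Sigma\ge n\Gamma^2\beta/(18d_A)$. The noise is at most $\ell\beta\sqrt{n\,d_C\min\{M,d_A\}}$, which is handled by (I). The bias is $n\ell\beta$, which is handled by (V).

**Heavy rows, light columns.** Exchange $A$ and $C$ in the previous case. We need $n\Gamma^4\gg d_C^2d_A\min\{M,d_C\}$ and $\Gamma^2\gg d_C$. Since $d_C\le d_A$, these follow from (II) and (V).

**Heavy rows, heavy columns.** The noise is at most $M\alpha\beta\sqrt{nK}$.

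For KL, every assigned cell has $\delta_b^2\ge\Pi_be_b\ge\alpha\beta e_b/4$. Hence $\Sigma\ge nM\alpha\beta\,\Gamma/36$. The bias is handled by (V). The noise is handled by (II), because $n\Gamma^2\ge(n\Gamma^4)^{1/2}\ge\ell^{15}K$.

For $\ell_1$, (6) gives $\Sigma\ge nM\alpha\beta\cdot\Gamma^2/(36M)$. Since $nM\le N$, we have $\Gamma^2/M\ge N\varepsilon^2/(n\ell^{12})$. The bias is handled by $N\ge\ell^{50}d_B/\varepsilon^2$, and the noise by $N\ge\ell^{50}\sqrt{d_BK}/\varepsilon^2$.

In every case $\Sigma>8\Theta$. So on the event of Lemma 13, the tester cannot accept when $\overline\Delta\ge\varepsilon$. This proves Theorem 6. ∎
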